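# The Price of Directing Samples in Elimination of OneMax Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimal elimination of fitness functions (OEFF) identifies an unknown target by discarding every candidate that disagrees with the samples seen so far. Anil and Wiegand ran it on uniformly random samples, and considered directing the samples instead. We ask how much can be *lost* by directing them when the problem class is an arbitrary known set of generalized OneMax functions on $n$ bits.

Suppose that random sampling needs at most $k$ samples in expectation on every target, where $101\le k\le n/\lg n$. We prove that the best deterministic adaptive rule needs $O\big(k\lg(2+\lg\lg n/\lg k)\big)$ samples in the worst case, and that for every such $k$ some class attains this order. The largest factor lost by giving up randomness is therefore $\Theta(\lg\lg\lg n)$. For the rule that greedily maximizes information, with cost averaged over a uniform target, the largest factor lost is $\Theta(\lg\lg n)$, however ties are broken.

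## Categories and Subject Descriptors

F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

## General Terms

Theory, Algorithms

## Keywords

Black-box complexity, elimination of functions, coin weighing, derandomization, information gain

## 1. INTRODUCTION

A black-box algorithm that knows its problem class can treat optimization as identification. It keeps a list of the functions that might be the target and shortens the list after each evaluation. Anil and Wiegand [1] developed this view under an assumption of ideal domain knowledge: all values of all candidates are available for free. The only remaining decision is where to sample.

Their main analysis makes that decision blindly. Uniformly random samples identify a generalized OneMax function after $O(n/\lg n)$ evaluations, a bound also known from coin weighing [7]. They then examine two deterministic alternatives, a bit-by-bit scan and a rule that maximizes the entropy of the next fitness value. A table of ten functions shows that the second rule need not be optimal, and they leave open how useful it is otherwise. Their later work [2] pairs elimination with optimal sample selection.

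One usually asks how much directed sampling can gain. Their setting suggests the opposite question. Given the complete table and unlimited computation, can a deterministic rule always *keep up* with a sampler that ignores everything it knows? Can the greedy rule? If not, how far behind can they fall?

We answer these questions, up to constant factors, for OneMax with arbitrary domain knowledge: the optimum is known to lie in some given set of strings. Neither kind of rule can keep up. Elementary counting limits the loss to a factor $O(\lg n)$. We show that the true factor is $\Theta(\lg\lg n)$ for the average cost of the greedy rule, and $\Theta(\lg\lg\lg n)$ for the worst-case cost of the best deterministic rule. We also determine how the second loss depends on the difficulty of the class. To our knowledge, neither an unbounded loss nor a sublogarithmic upper bound has been published for these classes.

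Section 2 treats deterministic rules, Section 3 relates the result to existing analysis, and Section 4 treats the greedy rule. Throughout, we count only evaluations of the target. The results are asymptotic, and our separating examples are far too large for experiments.

## 2. ELIMINATION WITHOUT RANDOMNESS

Write $\operatorname{dist}$ for Hamming distance and $\lg$ for the binary logarithm. We identify the function $f_z(x)=n-\operatorname{dist}(x,z)$ with its optimum $z$, so a *class* is a nonempty set $\mathcal F\subseteq\{0,1\}^n$. OEFF maintains the set $R$ of members that agree with the target on all samples so far. The *cost* of a run is the number of samples taken until $|R|=1$.

### 2.1 Sampling Rules and Their Costs

A *sampling rule* chooses each sample using $\mathcal F$, the earlier answers and possibly random bits.

*Definition 1.* For a class $\mathcal F$:

- $U(\mathcal F)$ is the expected cost, on the worst target, of independent uniform samples (*blind sampling*).
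- $B(\mathcal F)$ is the least worst-target expected cost of any rule.
- $D(\mathcal F)$ is the least worst-target cost of a deterministic rule.
- $A(\mathcal F)$ is the least expected cost of any rule on a uniformly random target.

Clearly $A\le B\le\min(U,D)$, and a deterministic rule attains $A$. The black-box complexity of [5], which requires sampling the optimum, lies between $B$ and $B+1$. Blind sampling without repetition, as in [1], has cost between $B$ and $U$, so our theorems cover it too.

Appending constant bits to a class changes none of these quantities. Ratios of costs are taken over classes with at least two members.

### 2.2 Blind Sampling as a Yardstick

We first need a way to recognize classes on which blind sampling is fast. The following notion resembles the growth rate of a graph [13].

*Definition 2.* A class is *$k$-thin* if each nonempty subset of diameter $d$ has at most $(d+1)^k$ members.

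In a $k$-thin class, a Hamming ball of radius $\delta$ with any center holds at most $(2\delta+1)^k$ members.

We use Erdős's form of the Littlewood–Offord inequality [6]. If $y\in\mathbb R^n$ has $d\ge1$ nonzero entries and $\xi$ is uniform in $\{\pm1\}^n$, then for every real $c$,

$$\Pr[\langle \xi,y\rangle=c]\le\binom d{\lfloor d/2\rfloor}2^{-d}\le\min\{1/2,\,(d+1)^{-1/2}\}.\tag{1}$$

If the target is $0^n$, a candidate $v$ survives the sample $x$ exactly when $\langle\xi,v\rangle=0$, where $\xi_j=1-2x_j$. By XOR symmetry, (1) therefore bounds the probability that a uniform sample fails to separate two strings at distance $d$. For odd $d$ this probability is zero.

The next lemma applies two familiar counts to subsets of a class: the decision tree bound of [5] and the count by Hamming levels of [1, 7].

**Lemma 1.** *(a) If $S\subseteq\mathcal F$ has diameter $d\ge1$, then $\lg|S|/\lg(d+1)\le A(S)\le B(\mathcal F)$. In particular, $\mathcal F$ is $k$-thin whenever $B(\mathcal F)\le k$.*

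*(b) If $\mathcal F$ is $k$-thin for a positive integer $k$, then $U(\mathcal F)\le4k+5$.*

PROOF. (a) A sample has at most $d+1$ possible answers on $S$. A tree with $|S|$ leaves and at most $d+1$ children per node has average leaf depth at least $\log_{d+1}|S|$. Also, every rule for $\mathcal F$ is a rule for $S$.

(b) At most $(2d+1)^k\le(d+1)^{2k}$ members lie at distance $d$ from the target. For $j\ge0$, the probability that some wrong candidate survives $4k+4+j$ samples is thus at most

$$\sum_{d=2,4,6,\dots}(d+1)^{-2-j/2}\le\tfrac14\,3^{-j/2}.$$

These bounds sum to less than 1. □

### 2.3 An Upper Bound for Deterministic Rules

Blind sampling may occasionally fail on any one target, but a deterministic rule must succeed on all of them. A union bound over the targets would cost about $\lg|\mathcal F|$ samples. We instead seek a short batch of samples that leaves *few* candidates for every target. A large surviving set contains many robustly independent vectors, and their joint survival is very unlikely.

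The estimate we need is of the type proved by Halász [9] and by Ferber, Jain and Zhao [8]. We use their Fourier approach, allowing a different scale for each vector.

**Lemma 2.** *Let $v_1,\dots,v_r\in\mathbb Z^n$. Suppose that, for each $i$, every vector in $v_i+\operatorname{span}_{\mathbb R}(v_1,\dots,v_{i-1})$ has at least $\delta_i\ge1$ nonzero entries. For uniform $\xi\in\{\pm1\}^n$,*

$$\Pr[\langle\xi,v_i\rangle=0\text{ for all }i]\le\prod_{i=1}^r\min\{1,\sqrt{r/\delta_i}\}.$$

PROOF. Let $a_1,\dots,a_n\in\mathbb Z^r$ be the columns of the matrix with rows $v_i$, and put $c_j(\theta)=|\cos2\pi\langle\theta,a_j\rangle|$. By Fourier inversion, the probability is at most $\int_{[0,1]^r}\prod_jc_j(\theta)\,d\theta$.

Choose random columns $j_1,\dots,j_r$ as follows. Suppose the minor of $v_1,\dots,v_{i-1}$ on columns $j_1,\dots,j_{i-1}$ is nonsingular. Exactly one vector of $v_i+\operatorname{span}(v_1,\dots,v_{i-1})$ vanishes on these columns. Choose $j_i$ uniformly from its support. The enlarged minor is nonsingular, and $\Pr[j_i=j]\le1/\delta_i$ for every $j$.

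With $w_i=\delta_i/r$ we have $\sum_iw_i\Pr[j_i=j]\le1$. Since $\ln c_j\le0$, Jensen's inequality gives, for almost every $\theta$,

$$\prod_jc_j\le\exp\Big(\mathbb E\sum_iw_i\ln c_{j_i}\Big)\le\mathbb E\prod_ic_{j_i}^{\,w_i}.$$

A nonsingular integer matrix preserves the uniform measure on the torus. For each choice of columns, the last product therefore has integral $\prod_i\int_0^1|\cos2\pi t|^{w_i}dt$. Each factor is at most 1. It is also at most $w_i^{-1/2}$, because $\cos s\le e^{-s^2/2}$ for $|s|\le\pi/2$. □

**Lemma 3.** *Let $k$ and $r$ be positive integers with $r^3\ge k$, and let $R$ be $k$-thin with $|R|\le2^{r^4}$. There is a list of $56k$ samples after which at most $2^{4r^3}$ candidates remain, whichever member of $R$ is the target.*

PROOF. Put $\Delta=2^{r^3/k}\ge2$, and draw the samples independently and uniformly. Fix a target. For the estimates concerning this target, translate by XOR so that it is $0^n$.

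Given a sequence $v_1,v_2,\dots$ in $R$, we define sets of coordinates $J_i$ and spaces

$$W_i=\operatorname{span}(v_1,\dots,v_i)+\mathbb R^{J_i},$$

where $\mathbb R^J$ denotes the vectors supported on $J$. Start with $J_0=\emptyset$. Let $y_i$ be a vector of smallest support in $v_i+W_{i-1}$, chosen by a fixed convention, and let $\delta_i$ be the size of its support. By minimality, that support avoids $J_{i-1}$.

If $\delta_i\le r^2$, call $i$ *short* and put $J_i=J_{i-1}\cup\operatorname{supp}y_i$. Otherwise call $i$ *long* and put $J_i=J_{i-1}$. The sequence is *spread* if every $\delta_i\ge\Delta$.

*Counting extensions.* Fix $v_1,\dots,v_s$ with $s\le r-1$. We claim that for $\delta\ge\Delta$,

$$\#\{v\in R:\ v\text{ differs from a vector of }W_s\text{ in at most }\delta\text{ places}\}\le\delta^{4k}.\tag{2}$$

Outside $J_s$, a vector of $W_s$ has entries $\langle\alpha,a_j\rangle$, where $\alpha\in\mathbb R^s$ and $a_j\in\{0,1\}^s$ lists the $j$th bits of $v_1,\dots,v_s$. Round these entries to 1 if they exceed $1/2$ and to 0 otherwise, and copy $v$ on $J_s$. The resulting string is within distance $\delta$ of $v$.

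That string is determined by its bits on $J_s$ and by the set $T=\{a\in\{0,1\}^s:\langle\alpha,a\rangle>1/2\}$. As Chow observed [4], $T$ is determined by its size and the sum of its elements. Indeed, a set with the same size and sum also maximizes the total of $\langle\alpha,a\rangle-1/2$, so it contains $T$. There are thus at most $(2^s+1)^{s+1}\le2^{r^2}$ choices of $T$.

Since $|J_s|\le r^3-r^2$, at most $2^{r^3}=\Delta^k$ balls of radius $\delta$ cover the set in (2). It has at most $\Delta^k(2\delta+1)^k\le\delta^{4k}$ members, as claimed.

*Joint survival.* Let $p$ be the probability that a given spread sequence of length $r$ survives one sample. Lemma 2 gives

$$p\le\prod_{i\text{ long}}\delta_i^{-1/4}.$$

For short $i$, some $y_i'\in\operatorname{span}(v_1,\dots,v_i)$ agrees with $y_i$ outside $J_{i-1}$. Survival forces $\langle\xi,y_i'\rangle=0$. This event depends only on the signs in $J_i$. Given the signs in $J_{i-1}$, it has probability at most $\delta_i^{-1/2}$ by (1). Hence also

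$$p\le\prod_{i\text{ short}}\delta_i^{-1/2}.$$

The geometric mean of the two bounds gives $p\le\prod_i\delta_i^{-1/8}$.

*Conclusion.* By (2), the expected number of spread sequences of length $r$ that survive all $56k$ samples is at most

$$\Big(\sum_{\delta\ge\Delta}\delta^{4k-7k}\Big)^r\le\Big(\Delta^{-k}\sum_{\delta\ge2}\delta^{-2}\Big)^r<2^{-r^4},$$

where the sums run over integers. There are at most $2^{r^4}$ targets, so some list leaves no such sequence for any target.

For that list and any target, take a maximal spread sequence of survivors. Its length $s$ is less than $r$, and every survivor differs from a vector of $W_s$ in fewer than $\Delta$ places. By (2), there are at most $\Delta^{4k}=2^{4r^3}$ survivors. □

**Lemma 4.** *For integers $k\ge2$ and $n\ge4$, every $k$-thin class on $n$ bits satisfies*

$$D(\mathcal F)=O\Big(k\lg\Big(2+\frac{\lg\lg n}{\lg k}\Big)\Big).$$

PROOF. Put $L=\lg|R|$ and $L^*=2^{40}k$. The set $R$ is always $k$-thin, and initially $L\le k\lg(n+1)$. While $L>L^*$, apply Lemma 3 with $r=\lceil\max(k^{1/3},L^{1/4})\rceil$. The new value of $L$ is at most

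$$32\max(k,L^{3/4})\le\max(L^*,L^{7/8}).$$

Initially $\lg L/\lg L^*\le1+\lg\lg(n+1)/\lg k$. So $L\le L^*$ after $O(\lg(2+\lg\lg n/\lg k))$ batches of $56k$ samples.

Some list of $2L^*$ further samples separates all remaining pairs, since a random list fails with probability at most $\binom{|R|}22^{-2L^*}<1$. □

### 2.4 Classes That Resist Every Deterministic Rule

Our hard classes store a chain of tags in areas of rapidly decreasing length. Each tag determines how the next one is encoded. An adversary can then choose each tag so that all samples spent so far say nothing about its successor. Making earlier queries useless is also the idea behind round elimination, used for linear queries in [3]. Here the rule is fully adaptive, and the class has to stay thin.

**Lemma 5.** *If $q$ and $t$ are positive integers with $16^t\lg(2q)\le\lg\lg n$, there is a $24q$-thin class on $n$ bits with $D(\mathcal F)>qt$.*

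PROOF. Put $Q=qt$ and $\lambda_t=18Q$, and let $\lambda_i=\lambda_{i+1}^3$ for $1\le i<t$. Set

$$b_i=2^{\lambda_i},\qquad r_i=6q\lambda_i,\qquad n_i=r_ib_i<b_i^2.$$

*Area $i$* consists of $r_i$ blocks of $b_i$ bits. The total length is at most $tb_1^2\le b_1^3$. This is at most $n$, because

$$\lg\lg b_1^3\le3^t\lg(18qt)\le16^t\lg(2q).$$

Any unused bits are constant, and we ignore them.

A *code* for area $i$ assigns to each block an ordered pair of strings at distance at least $b_i/4$. It encodes a *tag* in $\{0,1\}^{r_i}$ by selecting one string from each pair. Fix a code for area 1. For each $i<t$ we shall choose a map $\Gamma_i$ from tags of area $i$ to codes for area $i+1$. The class has one member for each tag sequence $(a_1,\dots,a_t)$, in which $a_{i+1}$ is encoded by $\Gamma_i(a_i)$.

*Thinness.* Let $S$ have at least two members, and let $i$ be the first index whose tag varies on $S$. All of $S$ uses one code in area $i$, so $S$ has diameter at least $b_i/4\ge b_i^{1/2}$. Also $|S|\le2^{r_i+\dots+r_t}\le2^{2r_i}=b_i^{12q}$. The class is therefore $24q$-thin, whatever the maps are.

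*Majority answers.* Given a set of strings and a list of samples, the *majority procedure* treats the samples in order. It answers each with the most frequent distance among the strings still present, taking the smallest in a tie, and deletes the strings that disagree. We use it in two ways.

- Applied to the encodings of all tags under a code for area $i$, it *retains* at least $2^{r_i}/(n_i+1)^q\ge b_i^{4q}$ tags after $q$ samples.
- Applied to all strings on one block of length $b$, it leaves a fraction at least $(b+1)^{-Q}$ after at most $Q$ samples. A code *fits* a list of samples if, in every block, both of its strings are left.

*Choosing the maps.* We want the following property.

> (∗) For every code for area $i$, every list of $q$ samples on area $i$, and every list of $iq$ samples on area $i+1$, some tag $a$ retained by the first list has a code $\Gamma_i(a)$ that fits the second list.

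Choose the codes $\Gamma_i(a)$ independently and uniformly, and write $b=b_{i+1}$. By Hoeffding's inequality, two uniform strings on a block are at distance less than $b/4$ with probability at most $e^{-b/8}$. A uniform admissible pair is therefore left by a given list with probability at least

$$(b+1)^{-2Q}-e^{-b/8}\ge b^{-3Q},$$

where we used $\lg b\ge18Q$. So a uniform code fits with probability at least

$$b^{-3Qr_{i+1}}=2^{-18Qq\lambda_{i+1}^2}\ge b_i^{-q}.$$

For one choice of the code and the two lists, (∗) fails with probability at most $(1-b_i^{-q})^{b_i^{4q}}\le e^{-b_i^3}$. The number of choices is at most $2^{2n_i+qn_i+Qn_{i+1}}\le2^{4Qn_i}\le2^{b_i^3}$. Hence some $\Gamma_i$ satisfies (∗).

*The adversary.* Divide the first $qt$ samples into $t$ phases of length $q$. At the start of phase $i$, the tags $a_1,\dots,a_{i-1}$ are fixed, and the resulting code for area $i$ fits all earlier samples. During the phase, the adversary reports as the distance to each sample the sum of:

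- the true distances in areas before $i$;
- the majority answer among the tags of area $i$, starting afresh in this phase;
- the majority answers in the individual blocks of all later areas, continuing from the first sample.

If $i<t$, it ends the phase by fixing $a_i$ according to (∗), which restores the invariant.

After phase $t$, at least two tags are retained for area $t$. Each completes a member that agrees with every answer. Indeed, its area $i$ agrees with earlier phases because the code fits, with phase $i$ because the tag was retained, and with later phases because true distances were used. No deterministic rule has therefore finished after $qt$ samples. □

### 2.5 The Tight Bound

**Theorem 1.** *Let $n$ and $k$ be integers with $101\le k\le n/\lg n$. With absolute implied constants,*

$$\max\{D(\mathcal F):\mathcal F\subseteq\{0,1\}^n,\ U(\mathcal F)\le k\}=\Theta\Big(k\lg\Big(2+\frac{\lg\lg n}{\lg k}\Big)\Big).$$

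*The same holds with $B$ in place of $U$. As $n\to\infty$, the largest values of $D/U$ and of $D/B$ over classes on $n$ bits are both $\Theta(\lg\lg\lg n)$.*

PROOF. Since $B\le U$, it suffices to prove the upper bound under $B\le k$ and the lower bound under $U\le k$. The upper bound follows from Lemmas 1(a) and 4.

For the lower bound, put $q=\lfloor k/101\rfloor$ and $\rho=\lg\lg n/\lg k$. If $\rho\ge16$, apply Lemma 5 with $t=\lfloor\log_{16}\rho\rfloor$. The resulting class has $D>qt$, and $U\le96q+5\le k$ by Lemma 1(b).

If $\rho<16$, we need only $D=\Omega(k)$. The full cube is not $q$-thin, since $q\lg(n+1)<n$. Take an inclusion-minimal class that is not $q$-thin. If its diameter is $d$, it has at most $(d+1)^q+1$ members, so it is $(q+1)$-thin. Lemma 1 gives $U\le4q+9\le k$ and $D\ge B>q$.

For the ratios, Lemma 4 with $k=\max(2,\lceil B\rceil)\le2B$ gives the upper bound, and the case $k=101$ gives the lower bound. □

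## 3. DETERMINISTIC SAMPLING AND EXISTING ANALYSIS

### 3.1 Coin Weighing and Exact Learning

A OneMax sample is equivalent to weighing coins on a spring scale, up to one additional query. For the full cube, Erdős and Rényi [7] showed that one fixed list of $O(n/\lg n)$ weighings works for every target. Determinism costs only a constant factor there. Lemmas 1 and 4 extend this conclusion, for adaptive rules, to every class with $B\ge(\lg n)^\varepsilon$, for any fixed $\varepsilon>0$. Theorem 1 shows that it fails for budgets $k=(\lg n)^{o(1)}$.

General results in exact learning, such as those based on the extended teaching dimension [11], determine deterministic query complexity up to factors that can be nearly $\lg|\mathcal F|$. They are too coarse to detect the loss in Theorem 1. Chakrabarti and Stoeckl [3] study the cost of determinism for linear queries, but their task is to find one nonzero coordinate, and their lower bounds over the integers limit the number of rounds.

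### 3.2 Fixed Sample Lists

The bit-by-bit scan, as formalized in [1], fixes its samples in advance. For such rules the elementary factor $O(\lg n)$ is tight.

On the one hand, a random list of $\lceil2\lg|\mathcal F|\rceil$ samples separates all pairs with positive probability. By Lemma 1(a), its length is $O(B\lg n)$.

On the other hand, take $s\ge2$ shared bits and, for each pair $i<j$ of them, a private block of $s^2$ bits. Include two strings for that pair. Both are one on its private block, and their only other one is at $i$ or at $j$, respectively. This class uses at most $s^4$ bits. Strings from different pairs are at distance at least $2s^2>|\mathcal F|$, so the class is 1-thin and $U\le9$. A sample separates the pair belonging to $i<j$ only if $x_i\ne x_j$. A fixed list must therefore have length at least $\lg s$, which is $\Omega(\lg n)$ for $s=\lfloor n^{1/4}\rfloor$.

## 4. DIRECTING SAMPLES GREEDILY

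Let $H_R(x)$ be the entropy, in bits, of $f_z(x)$ for $z$ uniform in $R$. The *greedy rule* of [1], also known from Mastermind [15], samples a point that attains

$$g(R)=\max_xH_R(x).$$

Fix any way of breaking ties, and let $G(\mathcal F)$ be the expected cost of this rule on a uniform target. Determinism is no handicap under this measure, so any loss is due to greed.

### 4.1 An Upper Bound for Greedy Selection

Recall that a distribution with collision probability $p$ has entropy at least $\lg(1/p)$.

**Lemma 6.** *If $|R|\ge2$, then $75\,g(R)\ge1+\lg|R|/A(R)$.*

PROOF. By (1), two independent uniform members of $R$ give the same answer to a uniform sample with probability at most $3/4$. Hence $g(R)\ge\lg(4/3)>2/5$.

Put $a=A(R)\ge1$. Fix a deterministic rule that attains $a$, and let $S$ be the set of targets it identifies within $2a$ samples. By Markov's inequality, $|S|\ge|R|/2$. On a subset of $S$ of diameter $d$, the rule has at most $d+1$ possible answers at each step. So $S$ is $2a$-thin.

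Let $\delta=|R|^{1/(8a)}$, and suppose that $\delta\ge2$. Consider two independent uniform members of $S$, and distinguish whether they are within distance $\delta$. They give the same answer to a uniform sample with probability at most

$$\frac{(2\delta+1)^{2a}}{|S|}+\delta^{-1/2}\le\frac{2\delta^{6a}}{\delta^{8a}}+\delta^{-1/2}\le2\delta^{-1/2}.$$

So some $x$ has $H_S(x)\ge\frac12\lg\delta-1$. This conclusion is trivial if $\delta<2$. By concavity of entropy, $H_R(x)\ge\frac12H_S(x)$, and thus

$$g(R)\ge\frac{\lg|R|}{32a}-\frac12.$$

Together the two bounds give $1+\lg|R|/a\le17+32g(R)\le75g(R)$. □

**Lemma 7.** *Every class on $n$ bits satisfies $G(\mathcal F)\le75\,A(\mathcal F)\ln(1+\lg(n+1))$.*

PROOF. Let $\Phi(a,b)=a\ln(1+b/a)$, with $\Phi(0,b)=0$. On the nonnegative quadrant, $\Phi$ is jointly concave and nondecreasing in each argument. We show by induction on $|R|$ that the expected remaining cost is at most $75\,\Phi(A(R),\lg|R|)$. This is clear for singletons.

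Otherwise put $a=A(R)$, $b=\lg|R|$ and $g=g(R)$. Let $R'$ be the set left by a greedy sample, which is a proper subset since $g>0$. Then $\mathbb E\lg|R'|=b-g$. Also $\mathbb EA(R')\le a$, because the optimal rule for $R$ can be run on $R'$. Concavity and Lemma 6 give

$$\mathbb E\,\Phi(A(R'),\lg|R'|)\le\Phi(a,b-g)\le\Phi(a,b)-\frac{ga}{a+b}\le\Phi(a,b)-\frac1{75}.$$

This completes the induction. Finally, $\lg|\mathcal F|\le A(\mathcal F)\lg(n+1)$ by Lemma 1(a). □

### 4.2 Greedy Selection Can Be Worse Than Blind Sampling

We wrap a given class in a long counter. The most informative sample will read the counter exactly and reveal nothing else. The difficulty is that mixing in a little information about the inner class would normally *raise* the entropy. We prevent this with a moving marker, which makes the distribution of answers uneven whenever a sample probes the inner class.

**Lemma 8.** *Let $\mathcal C\subseteq\{0,1\}^m$ be a 2-thin class of $K\ge2$ strings of equal weight, and let $\sigma=\max(m,K)$. There is a 2-thin class $\mathcal C'$ of strings of equal weight, with length and size at most $\sigma^{19}$, that has the following property. For every target, every greedy first sample leaves a copy of $\mathcal C$ with constant bits added.*

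PROOF. Note that $m\ge2$. Set

$$w=2m+K^2,\qquad\Lambda=8Kw,\qquad Z=10K^2w,\qquad M=2m\Lambda Z.$$

Cut the indices $0,\dots,M-1$ into consecutive *runs* of length $\Lambda$, and give the runs the *markers* $1,\dots,2m$ cyclically. For each index $a$ and each $y\in\mathcal C$, the member $(a,y)$ has three parts:

- The *counter* is $1^a0^{M-1-a}$ followed by its complement.
- The *label* has $K$ blocks of $K$ bits. Block $a\bmod K$ is all ones, and the others are zero.
- The *store* has two halves of $m$ bits. If the run of $a$ has marker $j$, the half containing position $j$ has a single one, at $j$. The other half holds $y$.

All members have equal weight. Since $w\le2\sigma^2$ and $M\le640\sigma^8$, the length $2(M-1)+w$ and the size $KM$ are at most $\sigma^{19}$.

Members with different indices are at distance at least $2K$, because either their labels differ or their indices differ by at least $K$. So a subset involving several indices has diameter $d\ge2K$. Its indices differ by at most $d/2$, so it has at most $K(d/2+1)\le(d+1)^2$ members. A subset with one index lies in a copy of $\mathcal C$. Hence $\mathcal C'$ is 2-thin.

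As weights are equal, a sample $x$ partitions the members $z$ by their *score* $\langle x,z\rangle$. The sample that is one exactly on the first half of the counter gives $(a,y)$ the score $a$, and has entropy $\lg M$. It therefore suffices to show that **every sample of entropy at least $\lg M$ partitions $\mathcal C'$ exactly by index.** Fix such a sample $x$.

*The counter is read almost perfectly.* Let $s(a)$ be the contribution of the counter to the score. Then $|s(a+1)-s(a)|\le1$, and the other parts contribute between 0 and $w$. All scores lie in the integer interval $I=[\min s,\max s+w]$, and $|I|\le M+w$.

There are at least $M$ distinct scores, so $\max s-\min s\ge M-1-w$. Complementing $x$ preserves the partition and replaces $s$ by $M-1-s$. We may thus assume that a minimum of $s$ precedes a maximum. Then at most $w$ of the steps $s(a+1)-s(a)$ differ from $+1$. Call these steps *faulty*. It follows that

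$$s(a')-s(a)\ge a'-a-2w\qquad\text{for }a\le a'.\tag{3}$$

*Almost every score occurs exactly $K$ times.* Let $N(v)$ be the number of members with score $v$, and call $v\in I$ *irregular* if $N(v)\ne K$. The entropy assumption says that $\sum_vN(v)\ln(N(v)/K)\le0$. Hence

$$\sum_{v\in I}\Big(N(v)\ln\frac{N(v)}K-N(v)+K\Big)\le K(|I|-M)\le Kw.$$

From $\ln u\ge1-1/u$, each summand is at least $(\sqrt{N(v)}-\sqrt K)^2$. For irregular $v$, this is at least $1/(8K)$. So at most $8K^2w$ scores are irregular.

*The sample is constant on each half of the store.* Suppose instead that store positions $j$ and $j+1$ lie in one half and that $\epsilon=x_{j+1}-x_j$ is $\pm1$. There are $Z$ disjoint pairs of consecutive runs with markers $j$ and $j+1$. At least $Z-w>8K^2w$ of these pairs contain no faulty step.

Take such a pair, and let $a$ be the index $\Lambda/2$ places after the start of its first run. For $|c-a|\le3w$, the members $(c,y)$ and $(c+\Lambda,y)$ have the same label and hold $y$ in the same half. The second score therefore exceeds the first by exactly $\Lambda+\epsilon$.

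Moreover, (3) shows the following for any index $e$. Members with index below $e-3w$ have score at most $s(e)-1$, and members with index above $e+3w$ have score at least $s(e)+2$.

Let $F(v)$ count the members with score at most $v$. Apply the preceding observation with $e=a$ and $e=a+\Lambda$, noting that $s(a+\Lambda)=s(a)+\Lambda$. We obtain

$$F(s(a))=K(a-3w)+E,\qquad F(s(a)+\Lambda+\epsilon)=K(a+\Lambda-3w)+E,$$

where $E$ counts the members $(c,y)$ with $|c-a|\le3w$ and score at most $s(a)$.

Thus exactly $K\Lambda$ members have scores in $(s(a),s(a)+\Lambda+\epsilon]$. This subinterval of $I$ contains $\Lambda+\epsilon\ne\Lambda$ integers, so one of them is irregular. For different pairs of runs, the indices $a$ are at least $2m\Lambda$ apart, so by (3) the intervals are disjoint. This gives more than $8K^2w$ irregular scores, a contradiction.

Since $x$ is constant on each half and all $y\in\mathcal C$ have equal weight, the score depends only on the index. There are at least $M$ distinct scores, so different indices have different scores. □

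**Theorem 2.** *For every $n\ge2$ there is a class on $n$ bits with $U(\mathcal F)\le13$ on which the greedy rule takes exactly $1+\lfloor\log_{19}\lg n\rfloor$ samples, for every target and every way of breaking ties. As $n\to\infty$, the largest values of $G/U$ and of $G/A$ over classes on $n$ bits are both $\Theta(\lg\lg n)$.*

PROOF. Start with $\mathcal C_1=\{01,10\}$, and obtain $\mathcal C_{t+1}$ from $\mathcal C_t$ by Lemma 8. Then $\mathcal C_t$ uses at most $2^{19^{t-1}}$ bits. It is 2-thin, so $U\le13$ by Lemma 1(b). Constant bits do not change which partitions are available, so by induction the greedy rule takes exactly $t$ samples on $\mathcal C_t$. Choose $t=1+\lfloor\log_{19}\lg n\rfloor$ and pad to length $n$.

Since $A\le U$, this gives both lower bounds, and Lemma 7 gives both upper bounds. □

## 5. DISCUSSION

### 5.1 Comparing the Rules

Table 1 collects the results. Each entry is the largest ratio to the cost $U$ of blind sampling, over all classes of OneMax functions on $n$ bits.

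| Sampling rule | Cost measure | Largest ratio |
|---|---|---|
| Best deterministic adaptive rule | worst target | $\Theta(\lg\lg\lg n)$ |
| Greedy entropy rule | uniform target | $\Theta(\lg\lg n)$ |
| Best fixed list | worst target | $\Theta(\lg n)$ |

**Table 1: The price of three ways of directing samples.**

The hard classes have a common feature: their candidates are clustered at very different distances. A blind sample eliminates candidates at every distance at once, including distances that will matter only after the coarse position of the target is known. A predictable sample can be made useless at the finer distances. In Lemma 8, being useless there is even necessary for being most informative.

### 5.2 Other Greedy Criteria

The lower bound of Theorem 2 also holds for Knuth's rule [12], which minimizes the largest possible remaining set, and for the rule that minimizes the expected size of that set. On $\mathcal C'$, either rule achieves a value of at most $K$. Its sample then has collision probability at most $1/M$, and hence entropy at least $\lg M$, which is all that the proof uses.

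For arbitrary tables and a uniform target, Li, Liang and Mussmann [14] proved a tight ratio of $O(\lg|\mathcal F|/\lg A)$ for the first of these rules. Lower bounds in that setting may choose which tests are available. Here all $2^n$ OneMax samples are available, and only the candidates may be chosen.

Han et al. [10] studied sum queries about independently placed objects, with performance measured by the remaining entropy. There, greedy selection is at least as good as the best nonadaptive policy. Theorem 2 shows that no such comparison holds, even up to a constant, for exact identification in an arbitrary class.

## 6. FUTURE WORK

Theorem 1 determines the deterministic loss across budgets $k$, but our greedy lower bound uses classes of constant complexity. We do not know whether the greedy rule can lose an unbounded factor when $A$ is a power of $n$. We have also not determined its largest loss on a worst-case target.

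Our deterministic batches are obtained from an existence argument. It would be useful to construct them efficiently from a list of the candidates, since that list is the form of domain knowledge that OEFF assumes.

## 7. REFERENCES

[1] G. Anil and R. P. Wiegand. Black-box search by elimination of fitness functions. In *Foundations of Genetic Algorithms X*, 2009.

[2] G. Anil and R. P. Wiegand. Domain specific analysis and modeling of optimal elimination of fitness functions with optimal sampling. In *Proceedings of the Genetic and Evolutionary Computation Conference*, 2011.

[3] A. Chakrabarti and M. Stoeckl. The element extraction problem and the cost of determinism and limited adaptivity in linear queries. arXiv:2107.05810, 2021.

[4] C. K. Chow. On the characterization of threshold functions. In *Symposium on Switching Circuit Theory and Logical Design*, pages 34–38, 1961.

[5] S. Droste, T. Jansen, and I. Wegener. Upper and lower bounds for randomized search heuristics in black-box optimization. *Theory of Computing Systems*, 39:525–544, 2006.

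[6] P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51:898–902, 1945.

[7] P. Erdős and A. Rényi. On two problems of information theory. *Magyar Tud. Akad. Mat. Kutató Int. Közl.*, 8:229–243, 1963.

[8] A. Ferber, V. Jain, and Y. Zhao. On the number of Hadamard matrices via anti-concentration. arXiv:1808.07222, 2018.

[9] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica*, 8:197–211, 1977.

[10] W. Han, P. Rajan, P. I. Frazier, and B. M. Jedynak. Probabilistic group testing under sum observations: A parallelizable 2-approximation for entropy loss. arXiv:1407.4446, 2014.

[11] T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. In *Proceedings of the Conference on Computational Learning Theory*, 1995.

[12] D. E. Knuth. The computer as Master Mind. *Journal of Recreational Mathematics*, 9:1–6, 1977.

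[13] R. Krauthgamer and J. R. Lee. The intrinsic dimensionality of graphs. *Combinatorica*, 27:551–585, 2007.

[14] R. Li, P. Liang, and S. Mussmann. A tight analysis of greedy yields subexponential time approximation for uniform decision tree. arXiv:1906.11385, 2019.

[15] E. Neuwirth. Some strategies for Mastermind. *Zeitschrift für Operations Research*, 26:B257–B278, 1982.
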